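# On the two tails of the maximum of a Gaussian process related to multivariate density estimation

Claude

*Autonomous unpublished manuscript*

Silverman found the limit in probability of the normalized maximum of the Gaussian process which has the covariance of a $d$-dimensional kernel density estimator with window width $h$. We study the distribution function of this maximum on both sides of that limit. For a uniformly continuous density and a square integrable kernel satisfying Dudley's entropy condition, the probability that the maximum modulus is at most $\theta$ times its typical size is
$$\exp\{-h^{-d(1-\theta^2)+o(1)}\}$$
for every $\theta>0$. The same holds for the one-sided maximum if the kernel is integrable.

If the interval is bounded and the local $L^2$ norms of the kernel are summable, minus the logarithm of the distribution function equals the expected number of clusters of exceedances, with exponentially small relative error, at all levels tending to infinity. For kernels with heavier tails this is proved down to a critical level, which is sharp for the one-sided maximum.

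## 1. Introduction and summary of results

Let $f$ be a probability density and $\delta$ a kernel on $\mathbb R^d$. Let $I$ be a closed $d$-dimensional interval with non-empty interior, possibly unbounded. Unspecified integrals are over $\mathbb R^d$, and $|\cdot|$ is the maximum norm. The following will be called conditions (1).

* (i) $f$ is uniformly continuous, and $M=\sup_I f>0$.
* (ii) $0<\int\delta^2<\infty$.
* (iii) Put $\Delta(a)=[\int\{\delta(t+a)-\delta(t)\}^2dt]^{1/2}$, and let $\mathcal N(\epsilon)$ be the covering number of $[0,1]^d$ by balls of radius $\epsilon$ in the metric $\Delta(a-b)$. Then
$$\int_0^1\{\log\mathcal N(\epsilon)\}^{1/2}d\epsilon<\infty .$$

By the Dudley–Fernique theorem [16], (iii) holds exactly when the stationary Gaussian process with covariance
$$r(a)=\int\delta(t)\delta(t+a)\,dt\Big/\int\delta^2$$
has a continuous version. The conditions of Silverman [21] imply (1), and also require $\delta$ to be integrable, bounded and uniformly continuous.

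Let $h=h(n)\to0$, and let $\rho=\rho_n$ be the continuous centred Gaussian process with
$$\operatorname{cov}\{\rho(x),\rho(y)\}=h^{-2d}\operatorname{cov}\big[\delta\{h^{-1}(x-T)\},\ \delta\{h^{-1}(y-T)\}\big],\tag{2}$$
where $T$ has density $f$. This is the covariance of $n^{1/2}(f_n-\mathbb Ef_n)$, where $f_n$ is the kernel estimate of $f$. As in [21], all our results concern $\rho$, and its closeness to the estimate is not discussed. Put
$$N=h^{-d},\qquad u=(2\log N)^{1/2},\qquad X(x)=\Big(NM\int\delta^2\Big)^{-1/2}\rho(x),$$
$$L(z)=-\log\operatorname{pr}\{\sup_IX\le z\},\qquad L^*(z)=-\log\operatorname{pr}\{\sup_I|X|\le z\}.$$

The main theorem of [21] states that $\sup_IX/u\to1$ in probability for bounded $I$. Equivalently, $L(\theta u)$ tends to infinity for $\theta<1$ and to zero for $\theta>1$. Our object is to find the size of $L$.

Stute [22], Einmahl and Mason [8] and Giné and Guillou [10] proved almost sure versions of that theorem for the estimate itself. For regular kernels, double exponential limits were obtained by Bickel and Rosenblatt [4] and by Giné, Koltchinskii and Sakhanenko [11]. Approximations with an additive error of power order are given for related problems in [14, 15]. For upper tails and Poisson limits of Gaussian fields see [18] and [2]. An additive error $h^c$, however, gives no information once $L(z)$ exceeds a multiple of $\log(1/h)$.

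Less is known further into the lower tail. Superconcentration gives exponential bounds [23]. For kernels of compact support, stretched exponential upper bounds on the probability are implicit in Poissonization arguments such as that of [8]. Révész [19] found the analogue of $L$ up to constant factors for increments of the Wiener process.

The closest earlier tool is the inequality of Li and Shao [17] for the ratio of two normal distribution functions. It requires non-negative correlations, and its error is a sum over pairs of points. The covariance (2) takes both signs in general, and under (1) no grid of polynomial size need approximate the maximum accurately enough. Proposition 2 below avoids both difficulties.

The results are as follows. Throughout, $z=z(n)$ is a sequence of levels tending to infinity, however slowly.

**THEOREM A.** *Suppose conditions (1) hold. Then*
$$L^*(z)=N\exp\{-\tfrac12z^2+o(z^2)\}.$$
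*The same holds for $L(z)$ if, for some $q\in[1,2]$, we have $\int|\delta|^q<\infty$ and $z^2\ge(2-2/q)u^2$.*

When $q=1$ there is no restriction on $z$. Thus, under the conditions of [21],
$$L(\theta u)=h^{-d(1-\theta^2)+o(1)}\quad\text{for every }\theta>0.$$

For an exact result, let $K(z)$ be the largest number of points of $\{x\in I:X(x)>z\}$ whose mutual distances are all at least $h$. This counts the clusters of exceedances, and $K(z)=0$ exactly when $\sup_IX\le z$. Define $K^*(z)$ in the same way from $|X|$.

**THEOREM B.** *Suppose conditions (1) hold and $I$ is bounded. Suppose that, for some $q\in[1,2)$ and $\gamma\in(0,1]$,*
$$\sum_{j\in\mathbb Z^d}\Big(\int_{j+[0,1]^d}\delta^2\Big)^{q/2}<\infty\tag{3}$$
*and*
$$(1-\gamma)z^2\ge(2-2/q)u^2.\tag{4}$$
*Then there is $c>0$, depending only on $d$, $\delta$ and $\gamma$, such that*
$$L(z)=\mathbb EK(z)\{1+O(e^{-cz^2})\},\qquad L^*(z)=\mathbb EK^*(z)\{1+O(e^{-cz^2})\}.$$

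Under the classical local condition on $r$ the answer is explicit. Let $w_f$ be the modulus of continuity of $f$, and $|\cdot|_2$ the Euclidean norm.

**THEOREM C.** *In addition to the hypotheses of Theorem B, suppose that $z=O(u)$, that $w_f(a)\log(1/a)\to0$ as $a\to0$, and that $\int\delta^2(t)\log^2(2+|t|)\,dt<\infty$. Suppose also that $1-r(a)\sim|Ga|_2^\alpha$ as $a\to0$, where $0<\alpha\le2$ and $G$ is a non-singular matrix. Then*
$$L(z)\sim(2\pi)^{-1/2}H_\alpha|\det G|\,h^{-d}z^{2d/\alpha-1}\int_I\exp\Big\{-\frac{Mz^2}{2f(x)}\Big\}dx,$$
*where $H_\alpha$ is the $d$-dimensional Pickands constant.*

The threshold $2-2/q$ in the statements about $L$ cannot be lowered.

**THEOREM D.** *Suppose conditions (1) hold, $I$ is bounded and $f$ has unbounded support. Let $1<q<2$, and suppose $c_1|t|^{-d/q}\le\delta(t)\le c_2|t|^{-d/q}$ for large $|t|$, where $c_1>0$. Then, for every $\theta>0$,*
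$$\frac{\log L(\theta u)}{\log N}\to\min(1-\theta^2,\ 2/q-1).$$
*The ratio $L(\theta u)/\mathbb EK(\theta u)$ tends to one if $\theta^2>2-2/q$, and to zero if $\theta^2<2-2/q$.*

Theorem A also determines the best almost sure bounds.

**COROLLARY.** *Suppose conditions (1) hold. With $\inf\emptyset=\infty$, put*
$$\epsilon_1=\inf\Big\{\epsilon>0:\sum_nh^\epsilon<\infty\Big\},\qquad\epsilon_2=\inf\Big\{\epsilon>0:\sum_n\exp(-h^{-\epsilon})<\infty\Big\}.$$
*Whatever the joint law of the processes $\rho_n$, almost surely*
$$(1-\epsilon_2/d)_+^{1/2}\le\liminf_n\sup_I|X|/u,\qquad\limsup_n\sup_I|X|/u\le(1+\epsilon_1/d)^{1/2}.$$
*Both are equalities when the $\rho_n$ are independent.*

For a fixed bounded interval and Silverman's kernels, the upper bound is Theorem C of [21], which is therefore sharp. The lower bound resembles the law of Book and Shore [6] for Wiener increments.

*Note.* Condition (3) is an additional hypothesis, not among those of [21]. It holds with $q=1$ whenever $|\delta(t)|$ is dominated at infinity by an integrable decreasing function of $|t|$, and (4) is then void. For the kernel $\sin t/\pi t$ it holds with every $q>1$.

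Since $z(n)$ is arbitrary, Theorem B holds uniformly over all levels above $z(n)$. Apply it above $\theta_0u$, where $2-2/q<\theta_0^2<1$, and use Theorem A and monotonicity below that level. This gives, for bounded $I$ under (1) and (3),
$$\sup_{y\in\mathbb R}\big|\operatorname{pr}\{\sup_IX\le y\}-e^{-\mathbb EK(y)}\big|=O(h^{c'})\quad\text{for some }c'>0.$$
Moreover, for some $\theta_1<1$ the ratio of the two terms tends to one uniformly over $y\ge\theta_1u$. At the lower end of this range both are exponentially small in a power of $1/h$. The Poisson clumping approximation [1] thus remains valid far beyond the range of weak convergence.

## 2. Proofs of Theorems

Besides Dudley's entropy bound [16] and the log-concavity of Gaussian measures, we use four known inequalities.

* **(F1)** (Gaussian concentration.) Let $F$ be a function of a standard normal vector with Lipschitz constant $\sigma$, or an almost surely finite supremum of countably many centred jointly normal variables with variances at most $\sigma^2$. Then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\sigma^2/2}$. Hence $\operatorname{pr}(F>\mathbb EF+y)\le e^{-y^2/2\sigma^2}$ for $y>0$.
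* **(F2)** (Royen [20].) Under a centred Gaussian measure, the probability of an intersection of symmetric closed convex sets is at least the product of their probabilities.
* **(F3)** (Chen, Dafnis and Paouris [7, Theorem 1]; cf. [13].) If $V_1,\dots,V_m$ are centred and jointly normal, with positive variances and a covariance matrix of operator norm at most $\tau$, then for Borel sets $E_j$,
$$\operatorname{pr}(V_j\in E_j\text{ for all }j)\le\prod_j\operatorname{pr}(V_j\in E_j)^{\operatorname{var}V_j/\tau}.$$
* **(F4)** (Hargé [12].) Let $W$ be a standard normal vector, and let the probability measure $\nu$ have a log-concave density with respect to its law. Then $\mathbb E_\nu F(W-\mathbb E_\nu W)\le\mathbb EF(W)$ for convex $F\ge0$.

We next make some definitions. The letter $C$ denotes constants not depending on $n$, and $\Psi$ is the standard normal tail function. Put $p=e^{-z^2/2}$, and write $a\preceq b$ if $a\le e^{o(z^2)}b$.

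In the Hilbert space $L^2(f(t)\,dt)$ define
$$g_x(t)=N^{1/2}\Big(M\int\delta^2\Big)^{-1/2}\delta\{h^{-1}(x-t)\},\qquad\mu(x)=\langle g_x,1\rangle,\qquad k_x=g_x-\mu(x).$$
These are well defined because a uniformly continuous density is bounded. We may take $X(x)=W(k_x)$, where $W$ is the isonormal process.

Divide $\mathbb R^d$ into half-open cubes of side $h$, starting from the lowest corner of $I$ if $I$ is bounded. Their non-empty intersections with $I$ will be called *cells* $Q_i$. Put
$$c_{ij}=\sup\{|\langle k_x,k_y\rangle|:x\in Q_i,\ y\in Q_j\}.$$

**LEMMA 1.** *Under (1), uniformly over $x,y\in\mathbb R^d$,*
$$\langle k_x,k_y\rangle=M^{-1}f(x)\,r\{(y-x)/h\}+o(1),\tag{5}$$
$$\|k_x-k_y\|\le C\Delta\{(y-x)/h\}.\tag{6}$$
*If $I$ is bounded and (3) holds, then*
$$\max_i\sum_jc_{ij}\le CN^{2-2/q}.\tag{7}$$

*Proof.* With $a=(y-x)/h$,
$$\langle g_x,g_y\rangle=\Big(M\int\delta^2\Big)^{-1}\int\delta(t)\delta(t+a)f(x-ht)\,dt.\tag{8}$$
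Replacing $f(x-ht)$ by $f(x)$ changes this by at most $C\{\int\delta^2(t)w_f(h|t|)^2dt\}^{1/2}=o(1)$. Splitting $\delta$ at $|t|=h^{-1/2}$ and using the Cauchy–Schwarz inequality gives
$$|\mu(x)|\le Ch^{d/4}+C\Big(\int_{|t|>h^{-1/2}}\delta^2\Big)^{1/2}.\tag{9}$$
Since $\langle k_x,k_y\rangle=\langle g_x,g_y\rangle-\mu(x)\mu(y)$, this proves (5). The bound (6) holds because $f$ is bounded and $k_x$ is an orthogonal projection of $g_x$.

For (7), index the cells by points of $\mathbb Z^d$ and put $b_j^2=\int_{j+[-1,1]^d}\delta^2$. Then $b\in\ell^q$, and for $x\in Q_i$, $y\in Q_j$,
$$|\langle g_x,g_y\rangle|\le C\sum_lb_{i-l}b_{j-l}.$$
By Young's inequality the right side, as a function of $i-j$, belongs to $\ell^{q'}$, where $1/q'=2/q-1$. By Hölder's inequality its sum over $O(N)$ indices is $O(N^{2-2/q})$. Also (3) implies $\delta\in L^q$, so Hölder's inequality gives $|\mu(x)|\le CN^{1/2-1/q}$. The terms $\mu(x)\mu(y)$ therefore contribute $O(N^{2-2/q})$ as well. ∎

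The function $r$ is continuous and tends to zero at infinity. Also $|r(a)|<1$ for $a\ne0$, since otherwise $|\delta|$ would be periodic. Hence there are constants $\kappa=\kappa(\delta)>0$ and $D$ such that, for large $n$,
$$\begin{gathered}s:=\sup_I\|k_x\|=1+o(1),\qquad\mathbb E\sup_{Q_i}|X|\le D,\\ |\langle k_x,k_y\rangle|\le1-\kappa\quad(x,y\in I,\ |x-y|\ge h).\end{gathered}\tag{10}$$
The bound $D$ comes from (6) and Dudley's theorem. Call two cells *near* if their distance is at most $zh$, and *far* otherwise. By (5), $c_{ij}=o(1)$ uniformly over far pairs.

**LEMMA 2.** *Under (1), $\operatorname{pr}\{\sup_{Q_i}|X|>z-2\}\preceq p$ uniformly in $i$, and the sum of these probabilities is $\preceq Np$.*

*Proof.* The first assertion follows from (F1) and (10), and it implies the second if $I$ is bounded.

In general, let $\sigma_i=\sup_{Q_i}\|k_x\|$. The set $\{a\in[-1,1]^d:\Delta(a)\le\epsilon\}$ has measure at least $1/\mathcal N(\epsilon)$, because that many of its translates, $\mathcal N(\epsilon)$, cover the unit cube. If $\sigma_i>\epsilon$, then (6) shows that $\|k_x\|>\epsilon/2$ on a set of measure at least $h^d/\mathcal N(\epsilon/2C)$ within distance $h$ of $Q_i$.

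Now $\int\|k_x\|^2dx\le1/M$, and $\epsilon^2\log\mathcal N(\epsilon)$ is bounded by (iii). So at most $N\exp(C/\epsilon^2)$ cells have $\sigma_i>\epsilon$. If the cells are arranged in decreasing order of $\sigma_i$, it follows that $\sigma_i^2\le C/\log(i/N)$ for $i>N$.

The first $Ne^z$ cells contribute $\preceq Np$. By (F1), the others contribute at most
$$2\sum_{i>Ne^z}(i/N)^{-z^2/C}=o(Np).\qquad∎$$

We now bound $L$ and $L^*$ from below.

**PROPOSITION 1.** *Under (1), $Np\preceq L^*(z)$. If also $\delta\in L^q$ for some $q\in[1,2]$ and $z^2\ge(2-2/q)u^2$, then $Np\preceq L(z)$.*

*Proof.* For the first assertion take $q=2$ in what follows. Fix $\epsilon\in(0,1/6)$; constants may depend on $\epsilon$. By (5) there is a fixed cube $J\subset I$ on which $\|k_x\|\ge1-\epsilon$ for large $n$.

Define $g_x^0,k_x^0$ like $g_x,k_x$, with the same normalizing constant, but with $\delta$ restricted to $\{|t|<\ell\}$. Choose $\ell$ so large that $\|k_x-k_x^0\|\le\epsilon$ for all $x$ and $n$.

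Place in $J$ a family of $2m$ cubes of side $h$ at mutual distances at least $2\ell h$, with $m\ge N/C$. Choose a point uniformly from each, independently. By (8) and the inequalities of Young and Hölder, each absolute row sum of the matrix $\langle g_{x_i},g_{x_j}\rangle$ has expectation at most
$$C+C\int_{|a|\le C/h}\int|\delta(t)\delta(t+a)|\,dt\,da\le CN^{2-2/q}.$$
Fix a choice for which the average row sum satisfies this bound, and keep the $m$ points with the smallest row sums. Write $k_j=k_{x_j}$. The Gram matrix of $k_1,\dots,k_m$ is dominated by that of the $g_{x_j}$, so its norm is at most $CN^{2-2/q}$.

Let $P$ be the spectral projection of $\sum_jk_j\otimes k_j$ belonging to the eigenvalues greater than a constant $\tau$. Its rank is at most $2m/\tau$. The $g^0_{x_j}$ have disjoint supports, so $\sum_j\langle k_j^0,w\rangle^2\le C\|w\|^2$ for every $w$. Summing over an orthonormal basis of the range of $P$ gives
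$$\sum_j\|Pk_j^0\|^2\le Cm/\tau.$$
We can therefore choose $\tau$ so that at least $3m/4$ indices have $\|Pk_j^0\|\le\epsilon$. Call these indices good.

Write $X(x_j)=V_j+Y_j$, where $Y_j=W(Pk_j)$. The vectors $V$ and $Y$ are independent, and the covariance matrix of $V$ has norm at most $\tau$. For good $j$, $\operatorname{var}V_j\ge(1-3\epsilon)^2\ge\frac14$. Put
$$\psi=\Psi\Big(\frac{1+\epsilon}{1-3\epsilon}z\Big),\qquad a_1=\frac{m\psi}{8\tau}.$$
For good $j$ and every real $y$ we have $\operatorname{pr}(|V_j+y|\le z)\le1-\psi$. Conditioning on $Y$ and applying (F3) gives $L^*(z)\ge a_1$. As $\epsilon$ is arbitrary, the first assertion follows.

For the second, suppose that at most $m/4$ of the $Y_j$ are below $-\epsilon z$. Then at least $m/2$ good indices have $\operatorname{pr}(V_j+Y_j\le z\mid Y)\le1-\psi$, and (F3) bounds the conditional probability of $\{\sup_IX\le z\}$ by $e^{-a_1}$.

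In the contrary case $|Y|_2>\frac12\epsilon zm^{1/2}$. Since $\mathbb E|Y|_2\le(2m)^{1/2}$, (F1) shows that this has probability at most $e^{-a_2}$, where
$$a_2=z^2N^{2/q-1}/C\to\infty.$$
Thus
$$e^{-L(z)}\le e^{-a_2}+(1-e^{-a_2})e^{-a_1}.$$
Considering separately $a_1\ge2$ and $a_1<2$, we obtain $L(z)\ge\frac13\min(a_1,a_2)$ for large $n$. The hypothesis on $z$ says that $N^{2/q-1}\ge Np$, and the result follows. ∎

*Proof of Theorem A.* Apply (F2) to finite subsets of the cells and pass to the limit. With Lemma 2 this gives
$$L(z)\le L^*(z)\le-\sum_i\log\operatorname{pr}\{\sup_{Q_i}|X|\le z\}\preceq Np.$$
Proposition 1 supplies the reverse bounds. ∎

Theorem B depends on a version of Berman's comparison inequality [3] for the logarithms of probabilities. It should be compared with [17, Theorem 2.2]. The interpolation in the proof is the classical one. In place of positivity of the correlations we use (F4), inside an induction modelled on the proof of the Lovász local lemma [9].

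**PROPOSITION 2.** *Let $T_1,\dots,T_m$ be countable families of centred jointly normal variables with variances at most $s^2$. Put $M_i=\sup T_i$ and suppose $\mathbb EM_i\le D$. Suppose that $|\operatorname{cov}(\xi,\xi')|\le c_{ij}$ for $\xi\in T_i$, $\xi'\in T_j$, and that $\sum_jc_{ij}\le B$ for each $i$. Partition $\{1,\dots,m\}$ into blocks $b$, and put*
$$L(t)=-\log\operatorname{pr}(\max_iM_i\le t),\qquad\Lambda(t)=-\sum_b\log\operatorname{pr}(\max_{i\in b}M_i\le t).$$
*Let $A\ge1$, $y=z-D-3>0$ and $p_0=e^{-y^2/2s^2}$. If $p_0\le\frac14$ and $4ABp_0\le1$, then*
$$\Lambda(z+A^{-1})-\mathcal E\le L(z)\le\Lambda(z-A^{-1})+\mathcal E,\tag{11}$$
*where, summing over ordered pairs $i,j$ in different blocks,*
$$\mathcal E=4A^2{\sum}'c_{ij}\exp\Big(-\frac{y^2}{s^2+c_{ij}}\Big).$$

*Proof.* By monotone convergence we may take the families to be finite. Write their members as linear functions of a standard normal vector $W$. Choose $\beta$ so large that
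$$\widetilde M_i=\beta^{-1}\log\sum_{\xi\in T_i}e^{\beta\xi}$$
lies between $M_i$ and $M_i+1$. This function is convex, and its partial derivatives with respect to the $\xi$ are non-negative with sum one.

Let $\chi$ be the tail function of the density $30v^2(1+v)^2$ on $[-1,0]$. It is non-increasing, log-concave and twice continuously differentiable, with $|\chi'|\le2$. It equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Fix $t\ge z$, and let $\chi_i,\chi_i'$ be the values of $\chi,\chi'$ at $A(\widetilde M_i-t)$. Outside the event $E_i=\{M_i>z-2\}$ we have $\chi_i=1$ and $\chi_i'=0$.

For $S\subset\{1,\dots,m\}$ put $Z_S=\mathbb E\prod_{i\in S}\chi_i$. Let $\nu_S$ be the measure with density $Z_S^{-1}\prod_{i\in S}\chi_i$, which is a log-concave function of $W$. We claim that, for every $S$,
$$Z_S>0\quad\text{and}\quad|\mathbb E_{\nu_S}\xi|\le1\ \text{ for all }\xi\in\textstyle\bigcup_iT_i.\tag{12}$$

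First we show that (12), for a given $S$, implies
$$\nu_S(E_i)\le p_0,\qquad\nu_S(E_i\cap E_j)\le\exp\Big(-\frac{y^2}{s^2+c_{ij}}\Big).\tag{13}$$
Put $W^\circ=W-\mathbb E_{\nu_S}W$. By (12), $M_i(W^\circ)>D+y$ on $E_i$. By (F4) and (F1), for $\lambda>0$,
$$\mathbb E_{\nu_S}e^{\lambda M_i(W^\circ)}\le e^{\lambda D+\lambda^2s^2/2},\qquad\mathbb E_{\nu_S}e^{\lambda\{M_i(W^\circ)+M_j(W^\circ)\}}\le e^{2\lambda D+\lambda^2(s^2+c_{ij})}.$$
The second bound holds because $M_i+M_j$ is a maximum of normal variables with variances at most $2s^2+2c_{ij}$. Markov's inequality now gives (13).

We prove (12) by induction on the size of $S$. It is trivial for the empty set. Suppose it holds for $S\setminus\{j\}$, for each $j\in S$. Then (13) gives $Z_S\ge(1-p_0)Z_{S\setminus\{j\}}>0$. For $\xi\in T_i$, Gaussian integration by parts gives
$$\Big|\mathbb E\,\xi\prod_{l\in S}\chi_l\Big|\le\sum_{j\in S}Ac_{ij}\,\mathbb E\Big(|\chi_j'|\prod_{l\in S\setminus\{j\}}\chi_l\Big)\le2Ap_0\sum_{j\in S}c_{ij}Z_{S\setminus\{j\}}\le4ABp_0Z_S.$$
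This proves (12), and hence (13), for all $S$.

Next, for $0\le\lambda\le1$, multiply all covariances between different blocks by $\lambda$. The result is a covariance matrix, being a convex combination of the original matrix and its block diagonal part. The hypotheses hold with the same constants for each $\lambda$, and so therefore does (13).

Take $S=\{1,\dots,m\}$ and write $Z(\lambda)=Z_S$. Covariances within a block do not depend on $\lambda$, so the Gaussian interpolation formula gives
$$|Z'(\lambda)|\le\tfrac12A^2{\sum}'c_{ij}\,\mathbb E\Big(|\chi_i'\chi_j'|\prod_{l\ne i,j}\chi_l\Big)\le2A^2{\sum}'c_{ij}\,Z_{S\setminus\{i,j\}}\,\nu_{S\setminus\{i,j\}}(E_i\cap E_j).$$
By (13), $Z_S\ge(1-2p_0)Z_{S\setminus\{i,j\}}\ge\frac12Z_{S\setminus\{i,j\}}$. Thus $|Z'(\lambda)|\le\mathcal EZ(\lambda)$, and
$$|\log Z(1)-\log Z(0)|\le\mathcal E.$$

Finally let $\beta\to\infty$. In the limit $\chi_i$ lies between the indicators of $\{M_i\le t-A^{-1}\}$ and $\{M_i\le t\}$. Hence
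$$L(t)\le-\log Z(1)\le L(t-A^{-1}),\qquad\Lambda(t)\le-\log Z(0)\le\Lambda(t-A^{-1}).$$
Taking $t=z$ and $t=z+A^{-1}$ gives (11). ∎

*Proof of Theorem B.* Put
$$\eta=\min\{\gamma,1/(2d)\},\qquad R=\lceil p^{-\eta}\rceil,\qquad A=R^{1/3}.$$
Let $T_i$ consist of the values of $X$ on a countable dense subset of $Q_i$. Group the cells into blocks by the grid of side $Rh$ starting from the lowest corner of $I$.

By (7) and (4) we may take $B=Cp^{\gamma-1}$. By (10), $p_0\preceq p$, so $ABp_0\to0$ and Proposition 2 applies for large $n$. There are three errors to estimate.

*The comparison error.* There are $O(z^{d+1}N/R)$ near pairs of cells in different blocks, and each contributes $\preceq A^2p$ to $\mathcal E$. For far pairs the exponential factor is $\preceq p^2$, and the sum of the $c_{ij}$ is $O(NB)$. Hence
$$\mathcal E\preceq A^2Np(R^{-1}+p^\gamma)\preceq Np^{1+\eta/3}.\tag{14}$$

*The change of level.* Let $P_b(t)$ be the probability that $X$ exceeds $t$ somewhere in block $b$. By Lemma 2,
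$$P_b(z-2)\preceq R^dp\preceq p^{1/2},\qquad\sum_bP_b(z-2)\preceq Np.$$
It follows that $\Lambda(z-2)\preceq Np$ and $|\Lambda(z)-\sum_bP_b(z)|\preceq Np^{3/2}$. The function $\Lambda$ is non-negative and non-increasing, and it is convex because Gaussian measures are log-concave. Therefore
$$\Lambda(z-A^{-1})-\Lambda(z+A^{-1})\le2A^{-1}\Lambda(z-2)\preceq Np^{1+\eta/3}.$$
Let $U$ be the number of blocks in which $X$ exceeds $z$, so that $\mathbb EU=\sum_bP_b(z)$. By (11) and (14),
$$|L(z)-\mathbb EU|\preceq Np^{1+\eta/3}.\tag{15}$$

*Blocks and clusters.* Choose one point of exceedance in each of the $U$ blocks, and discard those lying in a cell adjacent to another block. The remaining points are at mutual distances at least $h$. There are $O(N/R)$ such adjacent cells, so
$$\mathbb E\{U-K(z)\}_+\preceq Np/R.\tag{16}$$

Conversely, a set with mutual distances at least $h$ has at most one point in each cell. So $K(z)-U$ is at most the number of pairs of distinct cells $Q_i,Q_j$ in the same block for which
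$$\sup\{X(x)+X(x'):x\in Q_i,\ x'\in Q_j,\ |x-x'|\ge h\}>2z.$$
This supremum has expectation at most $2D$. The variances are at most $4-2\kappa+o(1)$ for near pairs, by (10), and at most $2+o(1)$ for far pairs. By (F1),
$$\mathbb E\{K(z)-U\}_+\preceq Np^{2/(2-\kappa)}+NR^dp^2\preceq Np^{1+\kappa/2}+Np^{3/2}.\tag{17}$$

Together (15), (16) and (17) give
$$|L(z)-\mathbb EK(z)|\preceq Np^{1+c_0},\qquad c_0=\min(\eta/3,\kappa/2).$$
Since $Np\preceq L(z)$ by Proposition 1, the first assertion follows with $c=c_0/4$.

For $L^*$ and $K^*$, include both $X(x)$ and $-X(x)$ in $T_i$. All the covariance bounds used were bounds on absolute values, so the argument is unchanged. ∎

*Proof of Theorem C.* Let $\mathcal W$ be white noise on $\mathbb R^d$, and put
$$\zeta(a)=\Big(\int\delta^2\Big)^{-1/2}\int\delta(a-t)\,d\mathcal W(t).$$
This is a stationary Gaussian field with covariance $r$, where $r(a)<1$ for $a\ne0$ and $1-r(a)\sim|Ga|_2^\alpha$. For such a field Pickands' theorem [18, §7] states that, for fixed $b>0$ and $v\to\infty$,
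$$\operatorname{pr}\{\sup_{[0,b]^d}\zeta>v\}\sim b^d\omega(v),\qquad\omega(v)=H_\alpha|\det G|\,v^{2d/\alpha}\Psi(v).\tag{18}$$

We may realize $X$ as
$$X(x)=\Big(M\int\delta^2\Big)^{-1/2}\int\delta(x/h-t)f(ht)^{1/2}d\mathcal W(t)-\mu(x)\xi,$$
where $\xi=h^{d/2}\int f(ht)^{1/2}d\mathcal W(t)$ is standard normal. Let $Q$ be a cube of side $bh$ whose centre $x_0\in I$ has $f(x_0)\ge M/2$. On $Q$ write
$$X(x)=\{f(x_0)/M\}^{1/2}\zeta(x/h)+e(x)-\mu(x)\xi.$$
Our hypotheses give
$$\operatorname{var}e(x)\le Cw_f(Ch^{1/2})^2+C\int_{|t|>h^{-1/2}}\delta^2=o(u^{-4}),$$
and (9) gives $\mu(x)=o(u^{-2})$, both uniformly. The increments of $e$ have standard deviation at most $C|(x-x')/h|^{\alpha/2}$. Dudley's bound therefore gives $\mathbb E\sup_Q|e|=O\{u^{-2}(\log u)^{1/2}\}$.

As $z=O(u)$, it follows from (F1) that, for every $\epsilon>0$,
$$\operatorname{pr}\{\sup_Q|e-\mu\xi|>\epsilon/z\}=o(e^{-2z^2}).$$
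Changing the level by $O(\epsilon/z)$ changes the right side of (18) by a factor $e^{O(\epsilon)}$. Hence, uniformly over such cubes,
$$\operatorname{pr}\{\sup_QX>z\}\sim b^d\,\omega\big[z\{M/f(x_0)\}^{1/2}\big].\tag{19}$$
Cubes with $f(x_0)<M/2$ have total exceedance probability $\preceq Np^2$ in the partitions used below, by (5) and (F1). This is negligible, since $Np\preceq\mathbb EK(z)$.

For an upper bound on $\mathbb EK(z)$, partition $I$ into congruent boxes whose sides are at most $h/2$ and asymptotic to $h/2$. Then $K(z)$ is at most the number of boxes containing an exceedance.

For a lower bound, partition $I$ into congruent boxes with sides asymptotic to $(b+2)h$, and take a concentric cube of side $bh$ in each. For large $n$ these cubes are at mutual distances at least $h$. So $K(z)$ is at least the number of them containing an exceedance.

The right side of (19) varies by a factor $1+o(1)$ across a box, so both sums may be replaced by integrals. Letting $b\to\infty$ in the lower bound, we obtain
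$$\mathbb EK(z)\sim N\int_{I\cap\{f\ge M/2\}}\omega\big[z\{M/f(x)\}^{1/2}\big]dx.$$
For each $\epsilon>0$ the region $f<M-\epsilon$ is negligible, both here and in the integral of the theorem. The result now follows from Theorem B and $\Psi(v)\sim(2\pi)^{-1/2}v^{-1}e^{-v^2/2}$. ∎

*Proof of Theorem D.* The kernel satisfies (3) with any exponent in $(q,2)$. Theorems A and B therefore give both assertions when $\theta^2>2-2/q$. Since $L$ is non-increasing, it also follows that $L(\theta u)\ge N^{2/q-1-o(1)}$ when $\theta^2\le2-2/q$.

For the opposite bound we push the whole process down, as in the theory of entropic repulsion [5]. Choose a bounded set $E_1$, at positive distance from $I$, with $\int_{E_1}f>0$. Choose a second set $E_2$ with $\int_{E_2}f>0$, and put
$$w=1_{E_1}\Big/\int_{E_1}f\ -\ 1_{E_2}\Big/\int_{E_2}f.$$
Then $\langle w,1\rangle=0$. If $E_2$ is far enough from $I$, the bounds on $\delta$ give a constant $c_3>0$ such that, for large $n$,
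$$\langle k_x,w\rangle=\langle g_x,w\rangle\ge c_3N^{1/2-1/q}\quad(x\in I).$$

Put $t=2uN^{1/q-1/2}/c_3$. By Theorem A, the Cameron–Martin formula and the Cauchy–Schwarz inequality,
$$\tfrac12\le\operatorname{pr}\{\sup_IX\le2u\}\le\operatorname{pr}\big[\sup_I\{X(x)-t\langle k_x,w\rangle\}\le0\big]\le\exp\{\tfrac12t^2\|w\|^2-\tfrac12L(0)\}.$$
Thus $L(\theta u)\le L(0)=O(u^2N^{2/q-1})$, which proves the first assertion.

Finally, counting exceedances on a lattice of spacing $h$ in a cube where $f$ is close to $M$ gives $\mathbb EK(\theta u)\ge N^{1-\theta^2-o(1)}$. So the ratio tends to zero when $\theta^2<2-2/q$. ∎

*Proof of the Corollary.* By Theorem A,
$$\operatorname{pr}\{\sup_I|X|>\theta u\}=h^{d(\theta^2-1)+o(1)}\quad(\theta>1),$$
$$\operatorname{pr}\{\sup_I|X|\le\theta u\}=\exp\{-h^{-d(1-\theta^2)+o(1)}\}\quad(0<\theta<1).$$
The first probabilities have a finite sum if $d(\theta^2-1)>\epsilon_1$, and an infinite sum if $d(\theta^2-1)<\epsilon_1$. The same holds for the second, with $d(1-\theta^2)$ and $\epsilon_2$. The two Borel–Cantelli lemmas give the result, except for the equalities when $\epsilon_1=0$ or $\epsilon_2=0$. Those follow because $\sup_I|X|/u\to1$ in probability, and hence almost surely along a subsequence. ∎
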